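# The sample complexity of conformalized matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformalized matrix completion gives prediction intervals for the missing entries of an arbitrary matrix, provided that the sampling probabilities are known or well estimated. We ask how many entries of a $d\times d$ matrix must be observed when sampling follows a logistic model with unknown row and column effects. We require finite-sample coverage for all values of the effects, and informative intervals when the effects have bounded spread. Bounded intervals become possible at $d^{1-1/(2s)}$ observations, where $s$ is an explicit integer determined by the spread and the coverage level. Intervals matching the oracle threshold are possible if and only if at least $d^{1-o(1)}$ entries are observed. Both can be achieved when almost every row is empty. We also give closed-form weights, based on $2\times2$ switches of the observation pattern, that remove the coverage gap entirely. With $n\gtrsim d\log d$ observations, they overcover by only $O(1/n)$.

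## 1 Introduction

Data matrices are seldom observed uniformly. In a recommender system, some users rate far more often than others, and some items attract far more ratings. The simplest model of this phenomenon is logistic missingness, in which the log-odds of observing entry $(i,j)$ is $u_i+v_j$.

Gui et al. (2023) introduced conformalized matrix completion (`cmc`), which builds prediction intervals around any estimate of an arbitrary deterministic matrix. When the sampling probabilities are known, its expected coverage is at least $1-\alpha$. Under logistic missingness they estimate $(u,v)$ by maximum likelihood and obtain coverage $1-\alpha-O(\sqrt{\log d/d})$. This bound assumes that $u$ and $v$ are bounded, so that a constant fraction of the matrix is observed.

With known uniform weights, about $1/\alpha$ calibration entries give finite intervals, however large the matrix is. Estimating the effects requires many entries in every row. Yet calibration only has to produce one threshold, which leads to the question:

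> *How many entries must be observed to obtain valid and informative intervals when the row and column effects are unknown and unrestricted?*

### 1.1 Conformal prediction with unknown weights

The method `cmc` builds on weighted conformal prediction (Tibshirani et al., 2019). Liang et al. (2024) extend it to groups of entries, with finite-sample validity for known sampling weights. Shao and Zhang (2023) and Lunde et al. (2026) allow unknown missingness but assume an exchangeable random array. The latter obtain asymptotic coverage of missing entries using estimated graphon weights.

The closest finite-sample result is that of Bhattacharyya and Barber (2024); see also Bhattacharyya et al. (2026). Their weights are constant on the groups of a partition, which corresponds to having row effects only, and empty groups are assigned an infinite score. We borrow their strategy of inserting the test point into the calibration set and bounding the resulting change. With crossed effects, however, exchanging a single entry changes the likelihood by an unknown factor.

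Our other tools come from two older literatures. Conditioning on margins, pairwise count ratios and margin-preserving switches are classical for binary matrices (Ryser, 1957; Rasch, 1960; Choppin, 1968; Besag and Clifford, 1989). Moment bounds on unseen classes appear in Chao (1984) and Mao and Lindsay (2007). Moment-matching lower bounds and Chebyshev polynomials are used for support size estimation by Raskhodnikova et al. (2009) and Wu and Yang (2019).

### 1.2 Main contributions

Let $n$ denote the order of the number of observed entries.

1. We locate the threshold for bounded valid intervals at $n\asymp d^{1-1/(2s)}$, with matching upper and lower bounds and a formula for $s$ (Theorem 4.2).
2. We show that a valid procedure can match the oracle threshold if and only if $n\ge d^{1-o(1)}$ (Theorem 4.3). This includes a bounded number of observations per row, where the effects cannot be estimated consistently.
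3. We give explicit weights for which `cmc` has coverage at least $1-\alpha$ for every $(u,v)$ and every dimension. For effects of bounded spread and $n\gtrsim d\log d$, the excess coverage is $O(1/n)$, the same order as with known uniform weights (Theorem 3.2).

## 2 Problem setup

Let $M\in\mathbb R^{d\times d}$ be deterministic, with $d\ge2$. Each entry $(i,j)$ belongs to the observed set $\mathcal S$ independently with probability $p_{ij}$, where
$$\frac{p_{ij}}{1-p_{ij}}=e^{u_i+v_j}.$$
Let $\mathcal P$ be the family of all such matrices $P=(p_{ij})$, with $u,v\in\mathbb R^d$ unrestricted. A possibly randomized procedure maps $(\mathcal S,M_{\mathcal S})$ to sets $\widehat C(i,j)\subseteq\mathbb R$. Following Gui et al. (2023), define
$$\mathrm{AvgCov}=\frac1{|\mathcal S^c|}\sum_{(i,j)\in\mathcal S^c}\mathbf 1\{M_{ij}\in\widehat C(i,j)\},$$
with value one if $\mathcal S^c$ is empty. The procedure is **valid** if
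$$\mathbb E[\mathrm{AvgCov}]\ge1-\alpha\qquad\text{for every }M\text{ and every }P\in\mathcal P .$$

No valid procedure is informative on all of $\mathcal P$, since most rows may have essentially no chance of being observed. We measure performance on the subfamily
$$\mathcal P(n,\kappa)=\Big\{P:\ \frac{p_{ij}}{1-p_{ij}}=\frac n{d^2}\,a_ib_j\ \text{ for some }a,b\in[1,\kappa]^d\Big\},$$
where $1\le n\le d^2$ and $\kappa>1$. On this subfamily, $n/2\le\mathbb E|\mathcal S|\le\kappa^2n$. A procedure may be tuned to $(n,\kappa)$, but it must remain valid when these values are wrong.

Our procedures have the **one-shot** form of `cmc`. Each observed entry is assigned independently to a training set $\mathcal S_{\rm tr}$ with probability $q$, and otherwise to a calibration set $\mathcal S_{\rm cal}$. An arbitrary base algorithm computes $\widehat M_{ij}$ and $\widehat\sigma_{ij}\in(0,\infty)$ from the training data. The residuals and intervals are
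$$R_{ij}=|M_{ij}-\widehat M_{ij}|/\widehat\sigma_{ij},\qquad \widehat C(i,j)=\widehat M_{ij}\pm\widehat q\,\widehat\sigma_{ij},$$
for a single data-dependent $\widehat q\in[0,\infty]$. We say there are *no ties* if the residuals outside $\mathcal S_{\rm tr}$ are almost surely distinct.

A sequence of one-shot procedures is **sharp** if $\mathbb E|\mathrm{AvgCov}-(1-\alpha)|\to0$, uniformly over $P\in\mathcal P(n,\kappa)$ and over matrices and base algorithms without ties. This means that $\widehat q$ matches the $1-\alpha+o_{\mathbb P}(1)$ quantile of the unobserved residuals, which is the oracle threshold.

**Notation.** We fix $\alpha\in(0,1/2]$, $q\in(0,1)$ and $\kappa>1$, and implicit constants may depend on them. Limits are taken as $d\to\infty$, with $n=n_d$. A *line* is a row or a column, and $(r)_k=r(r-1)\cdots(r-k+1)$. The indicator matrices of $\mathcal S_{\rm cal}$ and $\mathcal S^c$ are $X$ and $U$. The row and column sums of $X$ are $r_i$ and $c_j$.

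Conditioning on $\mathcal S_{\rm tr}$ includes any randomness of the base algorithm, and so fixes all residuals. Given $\mathcal S_{\rm tr}$, the variables $X_{ij}$ outside it are independent Bernoulli variables with means
$$\pi_{ij}=\frac{z_{ij}}{1+z_{ij}},\qquad z_{ij}=(1-q)e^{u_i+v_j}.\tag{1}$$

## 3 Conformalized matrix completion by switching

Our first procedure changes only the weights of `cmc` and its mass at infinity. It does not use $n$ or $\kappa$, and it fits no model of the missingness.

> **Algorithm 1: `switch-cmc`**
>
> 1. Split the data, run the base algorithm and compute the calibration residuals. If $\mathcal S_{\rm cal}$ is empty, set $\widehat q=\Lambda=\infty$ and go to step 5.
> 2. Compute $N=XU^\top$. With the convention $0/0=0$, set
> $$w_{ij}=\frac1{c_j}\sum_{k:\,U_{kj}=1}\frac{N_{ki}}{N_{ik}},\qquad(i,j)\in\mathcal S_{\rm cal},$$
> $$w_\infty=\sum_{(i,j)\in\mathcal S^c}\Big(\mathbf 1\{c_j=0\}+\frac{\#\{k:X_{kj}=1,\ N_{ik}=0\}}{c_j}\Big).$$
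> 3. Let $c_{\min}$ be the smallest nonzero $c_j$, and set
> $$\rho=\max_{i\ne k}\frac{N_{ki}+1}{\max\{N_{ik}-1,1\}},\qquad\Lambda=\frac{16\rho d}{c_{\min}}.$$
> 4. Let $\widehat q$ be the $(1-\alpha)$-quantile of the probability measure proportional to
> $$\sum_{(i,j)\in\mathcal S_{\rm cal}}w_{ij}\delta_{R_{ij}}+(w_\infty+\Lambda)\delta_{+\infty}.$$
> 5. Output $\widehat M_{ij}\pm\widehat q\,\widehat\sigma_{ij}$ for $(i,j)\in\mathcal S^c$.

### 3.1 Switches in place of weighted exchangeability

#### 3.1.1 Intuition: eliminating the effects

By (1), the conditional law of $X$ given $(\mathcal S_{\rm tr},r,c)$ is uniform on the set $\mathcal F$ of binary matrices that vanish on $\mathcal S_{\rm tr}$ and have margins $(r,c)$. Exchanging one test entry with one calibration entry takes us outside $\mathcal F$. The switch
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}\longrightarrow\begin{pmatrix}1&0\\0&1\end{pmatrix}$$
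on rows $i,k$ and columns $j,l$ stays in $\mathcal F$ and brings the test entry $(i,j)$ into the calibration set.

#### 3.1.2 The weights generated by a random switch

Let $D_{ik}=\{l:X_{il}=U_{kl}=1\}$, so that $N_{ik}=|D_{ik}|$. Given an unobserved entry $e=(i,j)$, choose $k$ uniformly among the rows with $X_{kj}=1$, and then $l$ uniformly from $D_{ik}$. The attempt *fails* if either set is empty. Otherwise, let $X^e$ be the switched matrix.

We regard $w(X)$ as a vector indexed by $[d]^2\cup\{\infty\}$, equal to zero at entries outside $\mathcal S_{\rm cal}$.

**Lemma 3.1.** *Let $X$ be uniform on $\mathcal F$.*

*(a) Given $X$, the expected number of entries $e\in\mathcal S^c$ whose attempt fails is $w_\infty(X)$. For every function $F$,*
$$\mathbb E\sum_{e\in\mathcal S^c:\ \text{success}}F(X^e,e)=\mathbb E\sum_{e\in\mathcal S_{\rm cal}}w_e(X)F(X,e).$$

*(b) If $X,X'\in\mathcal F$ differ by a switch, then $\|w(X')-w(X)\|_1\le\Lambda(X)$ and $\Lambda(X')\le4\Lambda(X)$.*

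Part (a) takes the place of weighted exchangeability. Part (b) allows one threshold to serve all test entries.

### 3.2 Theoretical guarantee

**Theorem 3.2.** *For every $M$, every $P\in\mathcal P$ and every base algorithm, Algorithm 1 has the following properties.*

*(a) It satisfies $\mathbb E[\mathrm{AvgCov}\mid\mathcal S_{\rm tr},r,c]\ge1-\alpha$. In particular, it is valid.*

*(b) If there are no ties, then on the event $\mathcal S^c\neq\varnothing$,*
$$\mathbb E[\mathrm{AvgCov}\mid\mathcal S_{\rm tr},r,c]\le1-\alpha+\frac{\mathbb E[w_\infty+6\Lambda\mid\mathcal S_{\rm tr},r,c]}{|\mathcal S^c|}.$$

*(c) There is a constant $K$ such that the following holds uniformly over $P\in\mathcal P(n,\kappa)$ with $n\ge Kd\log d$. The threshold is finite with probability tending to one and, if there are no ties,*
$$\mathbb E[\mathrm{AvgCov}]\le1-\alpha+O(1/n),\qquad\mathrm{AvgCov}=1-\alpha+O_{\mathbb P}(n^{-1/2}).$$

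In the logistic example of Gui et al. (2023), the possible undercoverage $O(\sqrt{\log d/d})$ is thus replaced by zero, and the overcoverage is $O(d^{-2})$.

## 4 Sample complexity

Algorithm 1 charges every entry of an empty line to $w_\infty$, so it is uninformative when many lines are empty. We now show that this obstacle can be overcome.

### 4.1 Learning from collisions

#### 4.1.1 Intuition: the uniform sampling case

Suppose sampling is uniform. If $n\ll\sqrt d$, then typically no two observations share a line, and the data cannot exclude the possibility that half the rows are never sampled. If $n\gg\sqrt d$, the number of pairs sharing a row reveals that the row sampling rates have small variance. It follows that nearly all rows, including the empty ones, had a fair chance of being observed.

#### 4.1.2 Moments of the sampling rates

In general, $k$-fold collisions reveal the $k$th moment of the rates once $n\gg d^{1-1/k}$. Put $\lambda=(1-q)n/d$. For any $P\in\mathcal P$, define
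$$x_i=\frac1\lambda\sum_jz_{ij},\qquad y_j=\frac1\lambda\sum_iz_{ij},\qquad\zeta=\frac1d\sum_ix_i .$$
Since $(z_{ij})$ has rank one,
$$z_{ij}=\frac{\lambda x_iy_j}{d\zeta}.\tag{2}$$
On $\mathcal P(n,\kappa)$ we have $x_i=a_i\bar b$ and $y_j=\bar ab_j$, where bars denote averages. Our statistics are
$$\widehat m_k^{\rm row}=\frac1d\sum_i\frac{(r_i)_k}{\lambda^k},\qquad\widehat m_k^{\rm col}=\frac1d\sum_j\frac{(c_j)_k}{\lambda^k},$$
$$\widehat Y_{kl}(t)=\frac1{d\lambda}\sum_{(i,j)\in\mathcal S_{\rm cal}}\frac{(r_i-1)_k(c_j-1)_l}{\lambda^{k+l}}\mathbf 1\{R_{ij}>t\}.$$

Fix an integer $s\ge1$, and set $\omega=\min\{n,n^{2s}/d^{2s-1}\}$ and $L=\omega^{1/(8s)}$. Let $\mathcal E$ be the observable event that:

- every line contains at most $L$ observed entries;
- $\widehat m_1^{\rm row}\ge1/2$;
- $\widehat m_{2s}^{\rm row}$ and $\widehat m_{2s}^{\rm col}$ are at most $2\kappa^{4s}$.

The next lemma shows that the statistics can be trusted on $\mathcal E$, whatever the effects are.

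**Lemma 4.1.** *Suppose $\omega\to\infty$ and $n\le Kd\log d$. Consider any sequence of matrices, base algorithms and $P\in\mathcal P$ such that either $P\in\mathcal P(n,\kappa)$ throughout, or $\liminf\mathbb P(\mathcal E)>0$.*

*Then $\zeta\asymp1$, $\mathbb E|\mathcal S|=o(d^2)$, and the averages of $x_i^{2s}$ and $y_j^{2s}$ are bounded. Each of the following errors, multiplied by $\mathbf 1_{\mathcal E}$, tends to zero in probability:*
$$\widehat m_k^{\rm row}-\frac1d\sum_ix_i^k,\qquad\widehat m_k^{\rm col}-\frac1d\sum_jy_j^k\qquad(k\le2s),$$
$$\sup_t\Big|\widehat Y_{kl}(t)-\frac1{\zeta d^2}\sum_{i,j}x_i^{k+1}y_j^{l+1}\mathbf 1\{R_{ij}>t\}\Big|\qquad(0\le k,l<s).$$
*If $P\in\mathcal P(n,\kappa)$, then also $\mathbb P(\mathcal E)\to1$.*

### 4.2 Theoretical guarantees

Define
$$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\beta_s=\tanh^4(s\theta).$$
The sequence $\beta_s$ increases from $\beta_0=0$ to one.

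**Theorem 4.2 (Bounded intervals).** *Suppose $\beta_{s-1}<1-\alpha<\beta_s$, and let $n_*=d^{1-1/(2s)}$.*

*(a) If $n/n_*\to\infty$, there are valid one-shot procedures for which $\mathbb P(\widehat q<\infty)\to1$, uniformly over $M$, base algorithms and $P\in\mathcal P(n,\kappa)$.*

*(b) If $n/n_*\to0$, then every sequence of valid procedures, one-shot or not, satisfies at $M=0$*
$$\liminf_{d\to\infty}\sup_{P\in\mathcal P(n,\kappa)}\mathbb E\,\frac{\#\{(i,j)\in\mathcal S^c:\widehat C(i,j)\text{ is unbounded}\}}{|\mathcal S^c|\vee1}\ge1-\alpha-\beta_{s-1}>0 .$$

**Theorem 4.3 (Oracle threshold).** *A valid and sharp sequence of one-shot procedures exists if and only if*
$$\liminf_{d\to\infty}\frac{\log n}{\log d}\ge1 .$$

The procedure for Theorem 4.2 uses the moments to check that few lines have rates near zero. The procedure for Theorem 4.3 approximates the inverse rates by polynomials, and checks the quality of that approximation from the data.

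### 4.3 Examples

At the level $1-\alpha=0.9$, Theorem 4.2 gives the following thresholds.

| $\kappa$ | $s$ | $\beta_{s-1}$ | $\beta_s$ | $n_*$ |
|---|---|---|---|---|
| $1.5$ | $1$ | $0$ | $0.922$ | $d^{1/2}$ |
| $4$ | $2$ | $0.410$ | $0.906$ | $d^{3/4}$ |
| $9$ | $4$ | $0.882$ | $0.969$ | $d^{7/8}$ |

For Theorem 4.3, take $n=d/\log d$. All but a vanishing fraction of the rows and columns are then empty. Nevertheless, for every fixed $\kappa$, the oracle threshold is attained by a procedure that is valid for all $(u,v)$.

## 5 Discussion

Under logistic missingness, valid calibration does not require estimating the individual effects. It needs fewer entries than exact low-rank recovery, for which order $d\log d$ random entries are necessary (Candès and Tao, 2010). In the sparsest regimes, a good base predictor would therefore have to come from side information. Our results concern its calibration.

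The lower bounds are the cost of validity over all of $\mathcal P$. An analyst willing to assume $P\in\mathcal P(n,\kappa)$ could use the largest calibration residual as soon as $n$ exceeds a constant. The additional observations are needed to rule out a large set of lines that are never sampled.

Several questions remain. Theorem 4.2 leaves open the boundary levels $1-\alpha=\beta_s$ and the window $n\asymp n_*$. Unlike Algorithm 1, the procedures of Section 4 return $\mathbb R$ below a dimension that we have not made explicit. We have not optimized constants or evaluated the methods numerically.

## Appendix A. Proofs

Sections A.1 and A.2 treat the switching method. Section A.3 proves Lemma 4.1. Sections A.4 and A.5 prove the upper and lower bounds on the sample complexity.

### A.1 Proof of Lemma 3.1

**Part (a).** The summand defining $w_\infty$ is the failure probability at $(i,j)$.

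For fixed $i,j,k,l$, the switch is a bijection from $\{X\in\mathcal F:j\in D_{ki},\ l\in D_{ik}\}$ onto $\{X\in\mathcal F:j\in D_{ik},\ l\in D_{ki}\}$. It preserves $c_j$, $N_{ik}$ and $N_{ki}$. The attempt at $(i,j)$ selects it with probability $1/(c_jN_{ik})$. Since $X$ is uniform, the left side of the identity equals
$$\mathbb E\sum_{i\ne k}\ \sum_{j\in D_{ik}}\ \sum_{l\in D_{ki}}\frac{F(X,(i,j))}{c_jN_{ik}}.$$
Summing over $l$ and then $k$ gives the right side.

**Part (b).** Write $w=w^0+\sum_{a\ne b}w^{ab}$, where the sum is over ordered pairs of rows and:

- $w^0$ is the mass at $\infty$ contributed by columns with $c_j=0$;
- if $N_{ab}\ge1$, then $w^{ab}$ has mass $N_{ba}/(N_{ab}c_j)$ at $(a,j)$ for each $j\in D_{ab}$;
- if $N_{ab}=0$, then $w^{ab}$ has mass $\sum_{j\in D_{ba}}1/c_j$ at $\infty$.

A switch leaves $w^0$ unchanged and affects fewer than $4d$ pairs. Each $D_{ab}$ gains at most one element and loses at most one. We use primes for quantities after the switch, and note that $\rho\ge1$.

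Suppose $N_{ab},N'_{ab}\ge1$. The ratios $h=N_{ba}/N_{ab}$ and $h'=N'_{ba}/N'_{ab}$ are at most $\rho$, and
$$N'_{ab}|h'-h|=|N'_{ba}-N_{ba}-h(N'_{ab}-N_{ab})|\le1+\rho .$$
Accounting for the lost, gained and common elements, the $\ell_1$ change in $w^{ab}$ is at most
$$\frac{h+h'+N'_{ab}|h'-h|}{c_{\min}}\le\frac{4\rho}{c_{\min}}.$$

If instead one of $N_{ab},N'_{ab}$ is zero, then $N_{ab}\le1$, so $N_{ba}+1\le\rho$. Both versions of $w^{ab}$ then have total mass at most $\rho/c_{\min}$, and the same bound holds. Summing over pairs proves the first claim.

Finally, a switch at most doubles each numerator in the definition of $\rho$ and at most halves each denominator. Hence $\rho'\le4\rho$. ∎

### A.2 Proof of Theorem 3.2

For (a) and (b), condition on $(\mathcal S_{\rm tr},r,c)$. This fixes $m=|\mathcal S^c|$. We may assume that $m>0$ and that $\mathcal S_{\rm cal}$ is nonempty. Define
$$W=\|w\|_1,\qquad G(t)=w_\infty+\sum_{e\in\mathcal S_{\rm cal}}w_e\mathbf 1\{R_e\ge t\},\qquad H_X(t)=G(t)-\alpha W.$$
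Lemma 3.1(a) with $F=1$ gives $\mathbb EW=m$. By the definition of the quantile, for finite $t$,
$$t>\widehat q\iff H_X(t)\le-(1-\alpha)\Lambda(X).\tag{3}$$
Since $\alpha\le1/2$, Lemma 3.1(b) shows that matrices differing by a switch satisfy
$$|H_X(t)-H_{X'}(t)|\le(1-\alpha)\min\{\Lambda(X),\Lambda(X')\}.\tag{4}$$
Let $V=\#\{e\in\mathcal S^c:R_e>\widehat q\}$ be the number of missed entries.

**Part (a).** If $e$ is missed, then (3) implies $w_\infty\le\alpha W$. If its attempt also succeeds, then (3) and (4) imply $H_{X^e}(R_e)\le0$. By Lemma 3.1(a),
$$\mathbb EV\le\mathbb E\Big[w_\infty\mathbf 1\{w_\infty\le\alpha W\}+\sum_{e\in\mathcal S_{\rm cal}}w_e\mathbf 1\{G(R_e)\le\alpha W\}\Big].$$
The bracket is at most $\alpha W$, as in Harrison (2012). This is clear if no indicator in the sum equals one. Otherwise, the bracket is at most $G(R_e)\le\alpha W$, where $R_e$ is the smallest residual whose indicator equals one. Thus $\mathbb EV\le\alpha m$.

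**Part (b).** If $H_{X^e}(R_e)\le-5\Lambda(X^e)$, then $H_X(R_e)\le-4\Lambda(X^e)\le-\Lambda(X)$, so $e$ is missed. Hence
$$\mathbb EV\ge\mathbb E\sum_{e\in\mathcal S_{\rm cal}}w_e\mathbf 1\{G(R_e)\le\alpha W-5\Lambda\}.$$
If all indicators equal one, the sum is $W-w_\infty$. Otherwise, let $e_*$ have the largest residual among the excluded entries. Since there are no ties, the sum equals $G(R_{e_*})-w_\infty-w_{e_*}$. Every calibration weight is at most $d\rho/c_{\min}\le\Lambda$. In both cases the sum is therefore at least $\alpha W-w_\infty-6\Lambda$, which proves (b).

**Part (c).** We now remove the conditioning. Each $c_j$, and each $N_{ik}$ with $i\ne k$, is a sum of $d$ independent Bernoulli variables with total mean of order $n/d$. For large $K$, Chernoff bounds give an event $\mathcal G$ of probability at least $1-d^{-20}$ on which all these counts are of order $n/d$ and $m\asymp d^2$. On $\mathcal G$,
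$$w_\infty=0,\qquad\rho\lesssim1,\qquad\Lambda\lesssim d^2/n,\qquad W\asymp d^2.$$
In particular, $\widehat q<\infty$ on $\mathcal G$ for large $d$. Whenever $\mathcal S_{\rm cal}$ is nonempty, $W\le d^3$ and $\Lambda\lesssim d^2$. The events $\mathcal S_{\rm cal}=\varnothing$ and $m=0$ lie in $\mathcal G^c$. Taking expectations in (b) outside these two events gives the $O(1/n)$ bound.

For concentration, let $I\subseteq\mathcal S_{\rm tr}^c$ be determined by the training data. Write
$$w(I)=\sum_{e\in I}w_e,\qquad U(I)=|I\cap\mathcal S^c|,\qquad \nu(I)=\sum_{e\in I}(1-\pi_e).$$
Lemma 3.1(a) with $F=\mathbf 1\{e\in I\}$ gives
$$0\le\nu(I)-\mathbb E[w(I)\mid\mathcal S_{\rm tr}]\le\mathbb E[w_\infty\mid\mathcal S_{\rm tr}].$$

Starting in $\mathcal G$, flip one variable $X_{ij}$. With the column sums held fixed, the calculation in A.1 bounds the $\ell_1$ change in $w$ by $8d\rho/c_{\min}$. Updating $c_j$ then rescales a total weight $O(d)$ by a factor $1+O(d/n)$. The total change is $O(d^2/n)$.

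The Efron–Stein inequality bounds the variance of a function of independent Bernoulli variables by $\sum_e\pi_e(1-\pi_e)\mathbb E[\nabla_e^2]$, where $\nabla_e$ is the change caused by flipping $e$. Since $\sum_e\pi_e\lesssim n$ and $\mathcal G^c$ contributes negligibly,
$$\mathbb E\operatorname{Var}(w(I)\mid\mathcal S_{\rm tr})\lesssim d^4/n .$$
Also $\operatorname{Var}(U(I)\mid\mathcal S_{\rm tr})\lesssim n\le d^4/n$. Therefore
$$\mathbb E|w(I)-\nu(I)|+\mathbb E|U(I)-\nu(I)|\lesssim d^2/\sqrt n.\tag{5}$$

Let $\nu_0=\nu(\mathcal S_{\rm tr}^c)$, which is of order $d^2$ on $\mathcal G$. Take $\delta\le\alpha/2$ with $\delta\sqrt n$ large. Form sets $I_\pm$ from the largest residuals outside $\mathcal S_{\rm tr}$, so that $|\nu(I_\pm)-(\alpha\pm\delta)\nu_0|\le1$.

By (5), with probability $1-O(1/(\delta\sqrt n))$, the event $\mathcal G$ holds and both $w$ and $U$ are within $\delta\nu_0/10$ of $\nu$ on the three sets $I_-$, $I_+$ and $\mathcal S_{\rm tr}^c$. On this event we also have $\max\{1,\Lambda\}\le\delta\nu_0/10$. Applying (3) at the smallest residuals of $I_-$ and $I_+$ gives $U(I_-)\le V\le U(I_+)$. Hence $|V/m-\alpha|\le2\delta$. ∎

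### A.3 Proof of Lemma 4.1

Constants here may depend on $s$ and on the sequence. Note that $n(n/d)^k\ge\omega$ for $0\le k\le2s-1$.

**Step 1: line sums.** Suppose first that $P\in\mathcal P(n,\kappa)$. If $n\le d^{1-1/(4s)}$, the probability that some line has more than $4s$ observations is at most $2d(\kappa^2n/d)^{4s+1}\to0$. Otherwise $L\ge d^{1/(16s)}$, while the expected line counts are $O(\log d)$, and a Chernoff bound applies. Thus the first condition of $\mathcal E$ holds with probability tending to one.

In both cases of the lemma, that condition therefore has probability bounded away from zero. A line with expected count above $2L$ would satisfy it with probability at most $2/L$, by Chebyshev's inequality. So all line sums of $P$ are eventually at most $2L$, and $\mathbb E|\mathcal S|\le2Ld=o(d^2)$.

We also have $\sum p_{ij}\gtrsim n$. This holds by definition in the first case. In the second, it follows from Markov's inequality and the condition $\widehat m_1^{\rm row}\ge1/2$.

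**Step 2: all odds are small.** Let $o_{ij}=e^{u_i+v_j}$, and relabel so that $o_{11}$ is the largest. Put $I=\{i:o_{i1}\le1\}$ and $J=\{j:o_{1j}\le1\}$. Each set omits at most $4L$ indices. Using $o_{ij}\le2p_{ij}$ when $o_{ij}\le1$, and $L^2=o(n)$, we get
$$n\lesssim\sum_{i,j}p_{ij}-16L^2\le\sum_{I\times J}o_{ij}=\frac{(\sum_Io_{i1})(\sum_Jo_{1j})}{o_{11}}\le\frac{16L^2}{o_{11}}.$$
Thus $\delta:=\max z_{ij}\lesssim L^2/n\to0$, and $L\delta/\lambda\lesssim L^3/\omega\to0$.

From now on, condition on a training set with at most $L$ entries per line. Every training set compatible with $\mathcal E$ has this property, and all bounds below are uniform over such sets.

**Step 3: factorial moments.** Let $r$ be the calibration count in row $i$, possibly omitting one specified entry. Its mean $\tau$ satisfies
$$(1-\delta)\lambda x_i-(L+1)\delta\le\tau\le\lambda x_i .$$
Removing the terms with repeated indices from the expansion of $\tau^k$ gives $\tau^k-k^2\delta\tau^{k-1}\le\mathbb E(r)_k\le\tau^k$. Hence, uniformly in $i$,
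$$\mathbb E(r)_k/\lambda^k=x_i^k+o(1)(1+x_i^k),\qquad k\le2s.\tag{6}$$
The same holds for columns.

**Step 4: variances.** View entries as edges between rows and columns. Let $Y$ be one of $\widehat m_k^{\rm row}$ or $\widehat m_k^{\rm col}$ with $k\ge1$, or $\widehat Y_{kl}(t)$. Then $Y=\Xi/(d\lambda^h)$, where $\Xi$ counts the members of a fixed family of connected ordered $h$-tuples of distinct edges that lie in $\mathcal S_{\rm cal}$, and $1\le h\le2s$.

Disjoint tuples occur independently. Given that one tuple occurs, every line has expected count at most $2L+2s$. Growing a second tuple from a shared edge, one adjacent edge at a time, shows that the expected number of overlapping tuples is $O(L^{h-1})$. Therefore $\operatorname{Var}\Xi\lesssim L^{2s}\mathbb E\Xi$. Since $d\lambda^h\gtrsim\omega$,
$$\operatorname{Var}Y\lesssim(L^{2s}/\omega)\,\mathbb EY=o(1)\,\mathbb EY.\tag{7}$$

**Step 5: the moment estimates.** Suppose the average of $x_i^{2s}$ diverged along a subsequence, which is possible only in the second case. By (6) and (7), $\widehat m_{2s}^{\rm row}$ would diverge in conditional probability, forcing $\mathbb P(\mathcal E)\to0$. So this average is bounded, and likewise for $y$.

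Equations (6) and (7) now show that all the moment estimates are consistent. In particular $\zeta\lesssim1$. We have $\zeta\ge1$ in the first case, and $\liminf\zeta\ge1/2$ in the second. In the first case $x_i,y_j\in[1,\kappa^2]$, so consistency and Step 1 give $\mathbb P(\mathcal E)\to1$.

**Step 6: the residual statistics.** The variable $X_{ij}$, the rest of row $i$ and the rest of column $j$ are independent. By (2), (6) and the moment bounds, uniformly in $t$,
$$\mathbb E\widehat Y_{kl}(t)=\frac1{\zeta d^2}\sum_{(i,j)\notin\mathcal S_{\rm tr}}x_i^{k+1}y_j^{l+1}\mathbf 1\{R_{ij}>t\}+o(1).$$
Because $k+1,l+1\le s$, Cauchy–Schwarz bounds the omitted training terms by $O((|\mathcal S_{\rm tr}|/d^2)^{1/2})=o(1)$.

By (7), $\operatorname{Var}\widehat Y_{kl}(t)=o(1)$ uniformly in $t$, and the same holds for left limits. The function $\widehat Y_{kl}$ is monotone, and its mean is bounded and monotone. Bracketing at $O(1/\varepsilon)$ quantiles of the mean, as in the Glivenko–Cantelli theorem, bounds the uniform error by $\varepsilon+o_{\mathbb P}(1)$ for every $\varepsilon>0$. ∎

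### A.4 Upper bounds in Theorems 4.2 and 4.3

For those $d$ with $n\ge Kd\log d$, use Algorithm 1 and Theorem 3.2. We may therefore assume $n\le Kd\log d$.

To obtain validity, it suffices to find $\gamma_0>0$ such that
$$\liminf\mathbb E[\mathrm{AvgCov}]\ge1-\alpha+\gamma_0\tag{8}$$
along every sequence of matrices, base algorithms and $P\in\mathcal P$. The procedure is then valid beyond some dimension $d_0$ that does not depend on these objects. Setting $\widehat q=\infty$ for $d\le d_0$ makes it valid in every dimension.

Both procedures below return $\widehat q=\infty$ unless an acceptance event $\mathcal A\subseteq\mathcal E$ occurs. Along subsequences with $\mathbb P(\mathcal A)\to0$, coverage tends to one. In proving (8) we may thus assume $\liminf\mathbb P(\mathcal A)>0$, so that Lemma 4.1 applies.

For a polynomial $f(x)=\sum_kf_kx^k$, write $\langle f\rangle_{\rm row}=\sum_kf_k\widehat m_k^{\rm row}$, and similarly for columns.

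#### A.4.1 Proof of Theorem 4.2(a)

Here $\omega\to\infty$. Let $T_s$ be the Chebyshev polynomial of degree $s$. Since $\cosh\theta=(\kappa+1)/(\kappa-1)$, the polynomial
$$Q(x)=T_s\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\cosh(s\theta)$$
satisfies $Q(0)=1$ and $Q^2\le\eta:=\cosh^{-2}(s\theta)$ on $[1,\kappa]$. As $(1-\eta)^2=\beta_s>1-\alpha$, we can choose a small $\varepsilon>0$ such that
$$\eta':=\frac{\eta+2\varepsilon}{1-\varepsilon}<1,\qquad(1-\eta')^2>1-\alpha .$$
Put $Q_\gamma(x)=Q(x/\gamma)$. Accept if $\mathcal E$ holds and
$$\min_{\gamma\in[1,\kappa]}\langle Q_\gamma^2\rangle_{\rm row}\le\eta+\varepsilon,\qquad\min_{\gamma\in[1,\kappa]}\langle Q_\gamma^2\rangle_{\rm col}\le\eta+\varepsilon .$$
On acceptance, let $\widehat q$ be the largest calibration residual.

On $\mathcal P(n,\kappa)$, the choices $\gamma=\bar b$ and $\gamma=\bar a$, together with Lemma 4.1, give $\mathbb P(\mathcal A)\to1$.

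It remains to prove (8). The coefficients of $Q_\gamma^2$ are uniformly bounded. Since acceptance has nonvanishing probability, Lemma 4.1 implies that, for large $d$, some $\gamma\in[1,\kappa]$ satisfies
$$\frac1d\sum_iQ_\gamma(x_i)^2\le\eta+2\varepsilon .$$
Choose $\xi>0$ such that $Q^2\ge1-\varepsilon$ on $[0,\xi]$. Then at most $\eta'd$ rows have $x_i\le\xi$, and the same holds for columns. The set
$$\mathcal B=\{(i,j):x_i>\xi,\ y_j>\xi\}$$
therefore has at least $(1-\eta')^2d^2$ elements. By (2), $\pi_{ij}\gtrsim n/d^2$ on $\mathcal B\setminus\mathcal S_{\rm tr}$.

Given $\mathcal S_{\rm tr}$, list $\mathcal B\setminus\mathcal S_{\rm tr}$ in decreasing order of residual. A missed entry of this list must precede all its calibration entries. Comparison with a geometric variable shows that the expected number of such entries is $O(d^2/n)$. Consequently,
$$\mathbb E[\mathrm{AvgCov}]\ge\frac{|\mathcal B|-\mathbb E|\mathcal S|-O(d^2/n)}{d^2}\ge(1-\eta')^2-o(1).$$
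This proves (8). ∎

#### A.4.2 Sufficiency in Theorem 4.3

Now $\omega\to\infty$ for every fixed $s$. Fix $0<\varepsilon<\alpha/20$. Choose $s$ so that $Q(x)=(1-x/\kappa^2)^s$ satisfies $|Q|\le\varepsilon$ on $[1,\kappa^2]$. Write $1-Q(x)=\sum_{k=0}^{s-1}g_kx^{k+1}$, and define
$$\widehat J(t)=\widehat m_1^{\rm row}\sum_{k,l=0}^{s-1}g_kg_l\widehat Y_{kl}(t),\qquad J(t)=\frac{\#\{(i,j):R_{ij}>t\}}{d^2}.$$
Accept if $\mathcal E$ holds and both $\langle Q^2\rangle_{\rm row}$ and $\langle Q^2\rangle_{\rm col}$ are at most $2\varepsilon^2$. On acceptance, set
$$\widehat q=\min\{t\ge0:\widehat J(t)\le\alpha-7\varepsilon\}.$$
The minimum exists because $\widehat J$ is a right-continuous step function that eventually vanishes. On $\mathcal P(n,\kappa)$, Lemma 4.1 gives $\mathbb P(\mathcal A)\to1$.

Whenever $\liminf\mathbb P(\mathcal A)>0$, the same lemma shows that the averages of $Q(x_i)^2$ and $Q(y_j)^2$ are eventually at most $4\varepsilon^2$. By Cauchy–Schwarz,
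$$\frac1{d^2}\sum_{i,j}\big|1-(1-Q(x_i))(1-Q(y_j))\big|\le4\varepsilon+4\varepsilon^2\le5\varepsilon .$$
On $\mathcal A$, the lemma also gives, uniformly in $t$,
$$\widehat J(t)=\frac1{d^2}\sum_{i,j}(1-Q(x_i))(1-Q(y_j))\mathbf 1\{R_{ij}>t\}+o_{\mathbb P}(1).$$
Thus $\sup_t|\widehat J(t)-J(t)|\le6\varepsilon$ on $\mathcal A$, outside an event of vanishing probability. It follows that $J(\widehat q)\le\alpha-\varepsilon$. Since $\mathbb E|\mathcal S|=o(d^2)$, this proves (8).

On the same event, $J(t)\ge\alpha-13\varepsilon$ for all $t<\widehat q$. Without ties, the jump of $J$ at $\widehat q$ is at most $(|\mathcal S_{\rm tr}|+1)/d^2$. Hence, uniformly on $\mathcal P(n,\kappa)$,
$$\mathbb E|\mathrm{AvgCov}-(1-\alpha)|\le13\varepsilon+o(1).$$
For each $\varepsilon$, we now have a procedure that is valid in every dimension and obeys this bound. Letting $\varepsilon=\varepsilon_d$ decrease to zero sufficiently slowly gives a valid and sharp sequence. ∎

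### A.5 Lower bounds in Theorems 4.2 and 4.3

We first construct two distributions of the effects that the data cannot distinguish. The measure $\mu$ below is the extrapolation design of Hoel and Levine (1964).

**Lemma A.1.** *Let $s\ge1$ and $0<\eta<\cosh^{-2}((s-1)\theta)$. There are finitely supported probability measures $\mu$ on $[1,\kappa]$ and $\mu'$ on $[0,\infty)$, with $\mu'(\{0\})=\eta$, that have the following property.*

*Draw all $a_i,b_j$ independently from $\mu$, or all independently from $\mu'$, and sample $\mathcal S$ with odds $na_ib_j/d^2$. If $n=o(d^{1-1/(2s)})$, the two marginal laws of $\mathcal S$ have total variation distance $o(1)$.*

*Proof.* Put $t=s-1$ and $A=\cosh(t\theta)$. Let $\xi_0<\dots<\xi_t$ be the points of $[1,\kappa]$ at which $T_t((\kappa+1-2x)/(\kappa-1))$ takes the successive values $(-1)^k$. For $t=0$, take $\xi_0=1$.

Let $\ell_k$ be the Lagrange basis polynomials for these points. The sign of $\ell_k(0)$ is $(-1)^k$, so interpolating the Chebyshev polynomial gives $\sum_k|\ell_k(0)|=A$. Define
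$$\mu=\frac1A\sum_k|\ell_k(0)|\,\delta_{\xi_k}.$$
For every polynomial $f$ of degree at most $t$, interpolation and Cauchy–Schwarz give $f(0)^2\le A^2\int f^2d\mu$. Since $\eta A^2<1$, the functional $\Phi(f)=\int f\,d\mu-\eta f(0)$ satisfies $\Phi(f^2)>0$ and $\Phi(xf^2)>0$ for all such $f\ne0$.

Equip these polynomials with the inner product $(f,g)=\Phi(fg)$, and define an operator $B$ by $(Bf,g)=\Phi(xfg)$. It is self-adjoint and positive definite, and $Bf=xf$ when $\deg f<t$. Hence $(B^k1,1)=\Phi(x^k)$ for $0\le k\le2t+1$. The spectral measure $\mu_+$ of $B$ at the vector $1$ is finitely supported on $(0,\infty)$ and has these moments. Thus $\mu'=\eta\delta_0+\mu_+$ is a probability measure whose moments agree with those of $\mu$ through order $2s-1$.

Now replace the observation indicators by independent Poisson variables with means $na_ib_j/d^2$. Under either prior, this costs $O(d^2(n/d^2)^2)=o(1)$ in total variation.

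In the Poisson model, condition on $b$. Row $i$ has a Poisson total with mean $a_i\tau$, where $\tau=n\sum_jb_j/d^2=O(n/d)$. Given the row totals, the law of the array does not depend on $a$. Let $a_{\max}$ bound both supports. Expanding the Poisson probabilities in powers of $\tau$ bounds the distance between the two mixture laws of one total by
$$\sum_{k\ge2s}\frac{(2\tau a_{\max})^k}{k!}=O((n/d)^{2s}).$$
Changing the law of all the $a_i$ from $\mu$ to $\mu'$ therefore costs $O(d(n/d)^{2s})=o(1)$. Conditioning on $a$ and repeating the argument for $b$ completes the proof. ∎

For fixed $M$, the expected coverage of any procedure is a polynomial in $P$. Validity therefore extends by continuity to the case where some $a_i$ or $b_j$ vanish. Under both priors, $|\mathcal S|=o_{\mathbb P}(d^2)$.

#### A.5.1 Proof of Theorem 4.2(b)

Under $\mu$, take $M=0$. Under $\mu'$, take $M_{ij}=h\mathbf 1\{a_ib_j=0\}$ for some $h>0$. In both cases all observed values are zero. By Lemma A.1, the laws of the output are at distance $o(1)$, uniformly in $h$.

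Let $F_h$ be the fraction of unobserved entries whose set contains $h$. Under $\mu'$, the fraction of entries with $a_ib_j>0$ tends in probability to $(1-\eta)^2$. Every other covered entry is counted by $F_h$. Averaging the validity inequality over $(a,b)$ gives
$$1-\alpha\le(1-\eta)^2+\mathbb E_\mu F_h+o(1),$$
where the error does not depend on $h$.

Let $h\to\infty$ with $d$ fixed. By the reverse Fatou lemma, $\limsup_h\mathbb E_\mu F_h$ is at most the expected fraction of unbounded sets. The prior $\mu$ generates only members of $\mathcal P(n,\kappa)$, so this expectation is at most the supremum in the theorem. Now let $d\to\infty$, and then $\eta\uparrow\cosh^{-2}((s-1)\theta)$, so that $(1-\eta)^2\to\beta_{s-1}$. ∎

#### A.5.2 Necessity in Theorem 4.3

If $\liminf\log n/\log d<1$, then $n=o(d^{1-1/(2s)})$ along a subsequence, for some fixed $s$. Apply Lemma A.1 on this subsequence with any admissible $\eta$.

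Use the base algorithm $\widehat M=0$, $\widehat\sigma=1$. Let $M^0$ have the entries $1/d^2,2/d^2,\dots,1$ in any fixed order. Under $\mu$, take $M=M^0$. Under $\mu'$, replace $M^0_{ij}$ by $2$ wherever $a_ib_j=0$. The observed values are the same function of $\mathcal S$ in both cases.

Sharpness forces $\widehat q\to1-\alpha$ in probability under $\mu$, and hence also under $\mu'$. Under $\mu'$, each entry keeps its original value with probability $(1-\eta)^2$. For every $\varepsilon\in(0,\alpha)$, it follows that
$$\mathbb E_{\mu'}[\mathrm{AvgCov}]\le(1-\eta)^2(1-\alpha+\varepsilon)+o(1).$$
For small $\varepsilon$ and large $d$, the right side is below $1-\alpha$, contradicting validity. ∎
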